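# On the Gap Between Knapsack Approximation and Throughput in VM Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Psychas and Ghaderi showed that an $r$-approximation algorithm for Knapsack gives a non-preemptive scheduler for virtual machines (VMs) that supports a fraction $r\beta$ of the capacity region, for any $\beta<r$. We determine how far throughput can exceed the best Knapsack ratio. Our model has $J$ VM types, Poisson arrivals, unit-mean exponential service times, and monotone sets of configurations accessed through feasibility tests.

For every $0<\epsilon\le 1/2$, we construct servers on which a non-preemptive scheduler with polynomial computation and polynomial mean queue size supports a fraction $1-\epsilon$. Yet every Knapsack algorithm for these servers that makes $T\ge J$ tests has ratio $O(\log T/(\epsilon J))$. This gap is the largest possible, up to a constant factor. Any scheduler with these guarantees, even a preemptive one, yields a randomized $T$-step Knapsack algorithm with ratio $\Omega(\min\{1,\log T/(\epsilon J)\})$, once $T$ exceeds a suitable polynomial.

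Polynomial gaps also occur for explicitly described clusters: with non-additive constraints if $\mathrm{NP}\ne\mathrm{RP}$, and with polynomially many additive resources under the planted clique hypothesis.

## 1 Introduction

A cloud operator receives a stream of requests for VMs of many types and must place them on physical servers. Each server can host only certain combinations of VMs, and interrupting a running VM is expensive. The operator would like to sustain as much traffic as possible while keeping both the queues and the computation small.

The usual method weights each VM type by its queue size and looks for the heaviest combination that fits. This is a Knapsack problem, and when it is solved approximately, the throughput guarantee inherits the approximation ratio. In this paper we ask whether that loss belongs to the scheduling problem or only to the method.

### 1.1 Motivations and Challenges

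*From Knapsack to scheduling.* Psychas and Ghaderi [1] use an arbitrary $r$-approximation as a black box and obtain a fraction $r\beta$ of the capacity region without preemption. Their model allows any monotone set of configurations. Even if the factor $\beta$ were removed, the guarantee would be weak on servers for which Knapsack is hard to approximate.

*From scheduling to Knapsack.* One might expect this weakness to be unavoidable, since a good scheduler can be simulated and its configurations recorded. However, a scheduler needs a configuration only when it serves a noticeable part of the workload. In that case the workload itself carries information about the configuration. A Knapsack algorithm may be handed equal weights, which carry no such information. The challenge is to measure this advantage.

### 1.2 Contributions

Call a scheduler *efficient* if its mean queue size and its computation per unit time are polynomial (Definition 2). We prove the following for the model of Section 2, with $0<\epsilon\le1/2$.

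- **High throughput without Knapsack approximation.** There is a family of servers with an efficient non-preemptive scheduler for the fraction $1-\epsilon$, on which $T\ge J$ feasibility tests give Knapsack ratio only $O(\log T/(\epsilon J))$ (Theorem 1). For example, 99% of capacity is attainable while the guarantee of [1] is $O(\log J/J)$ for every polynomial-time subroutine.
- **A matching limit.** On every family of clusters, an efficient scheduler for the fraction $1-\epsilon$ yields a Knapsack algorithm that matches this bound up to a constant factor (Theorem 2).
- **Explicit clusters.** Unless $\mathrm{NP}=\mathrm{RP}$, efficient throughput $1-J^{-1+\eta}$ is compatible with polynomial hardness of Knapsack, for every fixed $\eta\in(0,1)$ (Theorem 3). Under the planted clique hypothesis, a polynomial gap also occurs with at most $J^2$ additive resources (Theorem 4).

### 1.3 Related Work

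MaxWeight scheduling is due to Tassiulas and Ephremides [2] and was applied to VMs in [3]. That an approximate maximizer preserves a corresponding fraction of throughput is well known; see [4]. The policies of [5, 6] avoid solving Knapsack online, but they do not come with polynomial bounds on both delay and computation for general servers.

The closest result is that of Shah, Tse and Tsitsiklis [7]. For independent-set and SINR constraints, they rule out polynomial delay together with polynomial computation, even at a small fraction of capacity, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In their two models both problems are hard. We determine what hardness of Knapsack implies for an arbitrary family.

Membership and linear optimization for convex bodies are equivalent at high precision [8]. Approximately convex functions can be sampled and minimized by random walks when the error is of order one over the dimension [9, 10]. Query lower bounds for general convex functions with larger errors appear in [11, 12]. Theorem 2 uses the random-walk idea of [9, 10].

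Theorem 1 uses the familiar device of hiding a random set from an oracle [11, 13]. Serving each frame according to the arrivals of the previous one is also standard [14]. Section 5 borrows a decoder from [15, 16] and degree tests from [17, 18].

### 1.4 Notations

We write $\mathbf 1_S$ for the indicator vector of a set $S$, $\mathbf 1$ for the all-ones vector, and $\langle\cdot,\cdot\rangle$ for the inner product. Inequalities, ceilings and positive parts $x^+$ are taken componentwise. The base of $\log$ is 2.

## 2 System Model

*Cluster.* There are $J\ge2$ job (VM) types and $L$ servers. Server $\ell$ has a finite set $\mathcal K_\ell\subset\mathbb N_0^J$ of feasible configurations, including $0$. This set is monotone: removing jobs preserves feasibility. Every type fits in some server.

A *schedule* chooses $k^\ell\in\mathcal K_\ell$ for each server, and its *total* is $k=\sum_\ell k^\ell$. A known integer $K$ bounds $\|k\|_1$ for all schedules.

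*Arrivals and service.* Jobs of type $j$ arrive in independent Poisson processes with rates $\rho_j$. Service times are independent and exponential with mean one. The vector $Q(t)$ counts the waiting jobs, and the system starts empty.

*Capacity region.* As in [1, 3], the capacity region is $\mathcal C=\sum_\ell \mathrm{Conv}(\mathcal K_\ell)$. For $x\ge0$ define the load
$$g(x)=\min\{\theta\ge0: x\in\theta\,\mathcal C\}.$$
This function is monotone, convex and positively homogeneous, and $g(x)\le\|x\|_1$. Hence $|g(x)-g(y)|\le\|x-y\|_1$.

*Computation.* An algorithm is designed for a family $\mathcal F$ of clusters and may be randomized. Until Section 5, it learns about the actual cluster only through tests of the form "is $k\in\mathcal K_\ell$?". A test, an arithmetic operation, a random draw, the setting of a timer and the placement of a job each count as one step.

## 3 Basic Algorithm and Main Results

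Throughout, $0<\epsilon\le1/2$, and we put
$$\delta=\epsilon/4,\qquad \xi=\delta/(2J).$$

**Definition 1** (Knapsack ratio). The weight of a schedule with total $k$, for a weight vector $w\ge0$, is $\langle w,k\rangle$. A Knapsack algorithm for $\mathcal F$ has ratio $r\in(0,1]$ if, for every cluster in $\mathcal F$ and every $w$, it returns with probability at least $1/2$ a schedule of at least $r$ times the maximum weight.

Running the subroutine of [1] on each server gives such an algorithm.

**Definition 2** (scheduler). Let $N\ge\max\{J,K,L\}$. A $(1-\epsilon,N)$-scheduler for $\mathcal F$ has two properties for every cluster in $\mathcal F$, every $\rho\in(1-\epsilon)\mathcal C$ and every $t\ge0$:

1. $\mathbb E\|Q(t)\|_1\le N$.
2. The expected number of steps taken by time $t$ is at most $N(1+t)$.

It is *efficient* if $N$ is polynomial in $J,K,L$ and $1/\epsilon$.

Our scheduler replaces Knapsack with a different subroutine.

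**Definition 3** (covering routine). A covering routine maps any $x\ge0$, in expected polynomial time, to a random schedule. Its total $k$ must satisfy $\mathbb E k\ge x$ whenever $x\in(1-2\delta)\mathcal C$.

The scheduler keeps the active and stalled periods of [1], but times them by a common clock.

**Algorithm 1.** Divide time into frames of length $H=\lceil4LK^2/\xi^3\rceil$, and serve nothing in the initial frame. At the start of every later frame:

1. Let $A$ be the vector of arrivals in the previous frame. Apply the covering routine to $A/H+3\xi\mathbf 1$, obtaining a schedule $(k^\ell)$.
2. Stall every server, so that it admits no jobs until it is empty.
3. When server $\ell$ is empty, make it active for the rest of the frame. It reserves $k_j^\ell$ slots for type $j$ and fills them whenever jobs of that type are waiting.

**Proposition 1.** *Given a covering routine, Algorithm 1 is an efficient scheduler for the fraction $1-\epsilon$. It is non-preemptive and does not use $\rho$.*

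*Proof.* See Appendix A.1. ∎

The next two theorems are our main results.

**Theorem 1.** *For every $J\ge 2$ and $0<\epsilon\le1/2$, there is a family of single servers, with $K=O(J^2/\epsilon)$, such that:*

*(a) Algorithm 1 is a $(1-\epsilon,\mathrm{poly}(J,1/\epsilon))$-scheduler for the family.*

*(b) Every Knapsack algorithm for the family that makes at most $T\ge1$ feasibility tests has ratio less than*
$$\frac{22\,\lceil\log(10J(T+1))\rceil}{\epsilon J}.$$

**Theorem 2.** *Suppose that $\mathcal F$ has a $(1-\epsilon,N)$-scheduler, where $0<\epsilon\le 1/2$. The scheduler may preempt jobs and may know $\rho$. For every integer $2\le m\le J$ and every $0<\gamma\le1/10$, there is a Knapsack algorithm for $\mathcal F$ with ratio*
$$\frac{(1-5\gamma)\,e^{-4\epsilon}}{\lceil J/m\rceil}$$
*that takes $e^{O(\epsilon m/\gamma)}\,\mathrm{poly}(N,1/\epsilon,1/\gamma)$ steps. In particular, for every $T\ge\max\{N,1/\epsilon\}$, the ratio*
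$$\frac1{30}\min\Big\{1,\frac{\log T}{\epsilon J}\Big\}$$
*is attainable in $T^{O(1)}$ steps.*

**Remark 1** (*tightness*). Replacing $T$ by a fixed power changes $\log T$ by a constant factor. The two theorems therefore match, up to a constant factor, for every step budget above a fixed polynomial in $N$ and $1/\epsilon$.

**Remark 2** (*the threshold*). Suppose $N$ is polynomial in $J$ and $\epsilon=\Theta(\log J/J)$. Taking $m=J$ in Theorem 2 gives any fixed ratio below one in polynomially many steps, for large $J$. In contrast, if $\epsilon J/\log J\to\infty$, Theorem 1 shows that no constant ratio follows.

## 4 Proof of Main Results

We first construct the example. For the converse, we turn a scheduler into an approximate test of membership in $\mathcal C$, and use that test to guide a random walk over workloads.

### 4.1 A server with hidden sharing

Let $M=\lceil J/\delta\rceil$. For a set $S$ of types and an integer $1\le h\le J$, define
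$$\phi(x)=\sum_{j\notin S}x_j+\max_{Z\subseteq S,\ |Z|\le h}\ \sum_{j\in Z}x_j$$
and
$$\mathcal K_{S,h}=\{k\in\mathbb N_0^J:\ \|k\|_1\le M\ \text{ or }\ \phi(k)\le(1-\delta)M\}.\tag{1}$$

This server can hold any $M$ jobs. Alternatively, at an overhead of $\delta M$, the types in $S$ can share resources, so that only the $h$ most numerous of them are charged. The set (1) is monotone, and we may take $K=JM$.

**Lemma 1.** *The server (1) has the following properties.*

*(i) If $x\in(1-2\delta)\mathcal C$, then $\lceil x\rceil$ is feasible.*

*(ii) Some feasible configuration has at least $3M|S|/(4h)$ jobs.*

*(iii) If $k$ is feasible and $\|k\|_1>M$, then $\|k\|_1-\phi(k)>\delta\|k\|_1$.*

*Proof.* The function $\phi$ is monotone, convex and positively homogeneous, and $\phi(x)\le\|x\|_1$. Thus $\phi\le M$ on $\mathcal K_{S,h}$, and hence on $\mathcal C$. For $x$ as in (i),
$$\phi(\lceil x\rceil)\le(1-2\delta)M+J\le(1-\delta)M.$$

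For (ii), take $\lfloor(1-\delta)M/h\rfloor\mathbf 1_S$, and use $\delta\le1/8$ and $M/h\ge8$.

For (iii), note that $\phi(k)\le(1-\delta)M<(1-\delta)\|k\|_1$. ∎

*Proof of Theorem 1.* Take the family of all servers (1). Consider the routine that returns $\lceil x\rceil$ if it is feasible and $0$ otherwise. By Lemma 1(i) it is a covering routine, so Proposition 1 gives (a).

For (b), let $h=\lceil\log(10J(T+1))\rceil\ge6$ and $r_0=22h/(\epsilon J)$. We may assume $r_0\le1$, which implies $h\le J$. Let $w=\mathbf 1$, and put each type in $S$ independently with probability $\delta/2$. Call a vector *large* if it is feasible and has more than $M$ jobs.

Fix $k\in\mathbb N_0^J$ and let $U_i=\{j:k_j\ge i\}$. Then
$$\|k\|_1=\sum_{i\ge1}|U_i|,\qquad \|k\|_1-\phi(k)=\sum_{i\ge1}\big(|U_i\cap S|-h\big)^+.$$
By Lemma 1(iii), if $k$ is large then $|U_i\cap S|>h+\delta|U_i|$ for some $i$. For any fixed set $U$, Markov's inequality applied to $2^{|U\cap S|}$ gives
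$$\mathbb P\big(|U\cap S|>h+\delta|U|\big)\le(1+\delta/2)^{|U|}\,2^{-h-\delta|U|}\le2^{-h}.$$
There are at most $J$ distinct nonempty sets $U_i$. So $k$ is large with probability at most $J2^{-h}$.

Now fix the algorithm's random draws and run it on $\mathcal K_{\emptyset,h}=\{k:\|k\|_1\le M\}$. Its tests and its output form a list of at most $T+1$ vectors that does not depend on $S$. With probability at least $9/10$, none of them is large. On that event the run on $\mathcal K_{S,h}$ is identical, and it does not return a feasible configuration of weight above $M$.

On the other hand, $\mathbb E|S|=\epsilon J/8\ge22h/8>16$. By Chebyshev's inequality, $|S|\ge\epsilon J/16$ with probability at least $3/4$. In that case Lemma 1(ii) gives a configuration of weight at least
$$\frac{3M\epsilon J}{64h}>\frac M{r_0}.$$

Averaged over $S$, the algorithm therefore attains ratio $r_0$ with probability at most $1/10+1/4<1/2$. The same bound holds for some fixed $S$. ∎

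### 4.2 Testing a workload by simulation

**Lemma 2.** *A $(1-\epsilon,N)$-scheduler yields a randomized procedure $\mathrm{Check}(x)$, for $x\ge0$, that takes $\mathrm{poly}(N,1/\epsilon)$ steps and has the following properties.*

*(i) If it accepts, then $g(x)\le1$, and it lists schedules whose totals have a convex combination $z\ge x$.*

*(ii) If $g(x)\le1-3\epsilon/2$, it accepts with probability at least $1/2$.*

*Proof.* Simulate the scheduler with $\rho=x+\xi\mathbf 1$ up to a time $H'$ chosen below. Reject if it attempts an infeasible placement, or if the number of its steps plus the number of arrivals exceeds $8N(1+H')$. Otherwise let $k(t)$ be the vector of jobs in service, and accept if
$$z:=\frac1{H'}\int_0^{H'}k(t)\,dt\ \ge\ x.$$
Property (i) is immediate.

Under the hypothesis of (ii), $g(\rho)\le g(x)+\xi J\le1-\epsilon$. The expected number of steps and arrivals is then at most $2N(1+H')$. So the simulation is cut off with probability at most $1/4$.

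Consider the run without the cutoff. Let $A_j$ and $D_j$ count the arrivals and completions of type $j$ by time $H'$. Conservation of jobs gives
$$H'(\rho_j-z_j)=(H'\rho_j-A_j)+Q_j(H')+k_j(H')+(D_j-H'z_j).$$
The first and last terms are, up to sign, compensated counting processes with intensity at most $K$. Each has second moment at most $KH'$. Therefore
$$\mathbb E\|\rho-z\|_1\le\frac{N+K+2J\sqrt{KH'}}{H'}\le\frac\xi4$$
for a suitable $H'=\mathrm{poly}(N,1/\epsilon)$. By Markov's inequality, $z\ge x$ fails with probability at most $1/4$. ∎

### 4.3 A random walk over workloads

We use two published results.

**Isoperimetry** [19, Theorem 4 of the arXiv version]. Let $\nu$ be a probability measure on a convex body of diameter $D$ in $\mathbb R^m$, $m\ge2$, with a positive density $p$ such that $p^{-1/(m-1)}$ is convex. For every measurable partition into nonempty sets $S_1,S_2,S_3$,
$$\nu(S_3)\ge\frac{\mathrm{dist}(S_1,S_2)}{D}\min\{\nu(S_1),\nu(S_2)\}.\tag{2}$$

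**Mixing** [20]. Let $P$ be a finite reversible Markov chain with stationary law $\pi$ and holding probabilities at least $1/2$. Suppose that $\sum_{x\in Y,y\notin Y}\pi(x)P(x,y)\ge\Phi\,\pi(Y)$ whenever $\pi(Y)\le1/2$. Then
$$\Big|\frac{P^n(x,y)}{\pi(y)}-1\Big|\le\frac{(1-\Phi^2/2)^n}{\min\pi}.\tag{3}$$

*Proof of Theorem 2.* The algorithm returns the heaviest schedule listed by any of its calls to Check. We may assume $w\neq0$.

**Step 1: restriction to $m$ types.** Cover the types by $\lceil J/m\rceil$ blocks of size exactly $m$. By monotonicity, some block supports a schedule with at least $1/\lceil J/m\rceil$ of the maximum weight. Let $k^*$ be the total of the best schedule on that block, and let $W=\langle w,k^*\rangle$.

If $w_{\max}$ is the largest weight in the block, then $w_{\max}\le W\le Kw_{\max}$. So one of polynomially many values $\tau=(1+\gamma)^iw_{\max}$, $i\ge0$, satisfies $\tau\le W<(1+\gamma)\tau$. The algorithm tries all blocks and all these values. We analyze the correct choice.

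On the box $[0,K]^m$ of workloads supported on the block, define
$$f(x)=\max\{1,\ g(x),\ 2-\langle w,x\rangle/\tau\}.$$
This function is convex and 1-Lipschitz for $\|\cdot\|_1$. It satisfies $1\le f\le mK$ and $f(k^*)=1$.

Let $\kappa=12m/\gamma$. Cut the box into cubes of side $\sigma=1/\lceil2\kappa m\rceil$, and let $X$ be the set of their centers. On the union of two adjacent cubes, $f$ varies by at most $1/\kappa$, so $f^{-\kappa}$ varies by a factor of at most $e$.

**Step 2: estimating $f$.** For $x\in X$, scan in increasing order the powers $v$ of $1+\epsilon$ with
$$\max\{1,\,2-\langle w,x\rangle/\tau\}\le v\le6mK.$$
For each, run $\mathrm{Check}(x/v)$ independently $\lceil\log(4|X|)\rceil$ times. Let $\tilde f(x)$ be the first $v$ for which a run accepts, or $6mK$ if there is none. Values are computed when first needed and then stored, so we may regard them all as drawn in advance.

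Lemma 2(i) gives $\tilde f\ge f$. The least power $v\ge f(x)/(1-3\epsilon/2)$ satisfies
$$v\le\frac{1+\epsilon}{1-3\epsilon/2}\,f(x)\le\min\{6,e^{4\epsilon}\}\,f(x),$$
and Lemma 2(ii) applies to $x/v$. By a union bound, with probability at least $3/4$ every scan ends in acceptance and
$$f\le\tilde f\le e^{4\epsilon}f\quad\text{on }X.\tag{4}$$
We condition on this event.

Call $x\in X$ *good* if $f(x)\le1+2\gamma$. Evaluating $\tilde f$ at a good point lists a schedule of weight at least
$$\frac{\langle w,x\rangle}{\tilde f(x)}\ge\frac{(1-2\gamma)\,\tau}{(1+2\gamma)\,e^{4\epsilon}}\ge(1-5\gamma)e^{-4\epsilon}\,W.$$
It therefore suffices to visit a good point.

**Step 3: the mass of the good points.** Let $\nu$ have density proportional to $f^{-\kappa}$ on the box, and let $E=\{f\ge1+\gamma\}$. For $x\in E$, convexity gives
$$f\Big(\frac{x+k^*}2\Big)\le\frac{f(x)+1}2\le e^{-\gamma/3}f(x).$$
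Changing variables,
$$1\ge\nu\big((E+k^*)/2\big)\ge2^{-m}e^{4m}\,\nu(E).$$
Hence $\nu(E)\le1/2$. A cube that is not contained in $E$ has a good center, since $1/\kappa\le\gamma$.

Let $\pi$ be the law on $X$ proportional to $\tilde f^{-\kappa}$, and let $\nu_x$ be the $\nu$-mass of the cube centered at $x$. By (4),
$$\Gamma^{-1}\le\pi(x)/\nu_x\le\Gamma,\qquad\text{where }\Gamma=e^{2+4\epsilon\kappa}.\tag{5}$$
So the good points have $\pi$-mass at least $1/(2\Gamma)$.

**Step 4: sampling.** From $x\in X$, move to each grid neighbor $y$ with probability $\frac1{4m}\min\{1,\pi(y)/\pi(x)\}$, and otherwise stay. This chain is reversible for $\pi$, holds with probability at least $1/2$, and needs only values of $\tilde f$.

Let $\nu_{xy}$ be the integral of the density of $\nu$ over the face shared by the cubes of neighbors $x$ and $y$. Then $\min\{\nu_x,\nu_y\}\ge\sigma\nu_{xy}/e$, so
$$\pi(x)P(x,y)=\frac{\min\{\pi(x),\pi(y)\}}{4m}\ge\frac{\sigma\,\nu_{xy}}{4em\Gamma}.$$

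Take $Y\subset X$ with $0<\pi(Y)\le1/2$. Apply (2) with $S_3$ a shrinking neighborhood of the faces separating the cubes of $Y$ from the other cubes. Together with (5), this gives
$$\sum_{x\in Y,\,y\notin Y}\nu_{xy}\ge\frac{\pi(Y)}{\Gamma K\sqrt m},$$
where the sum is over neighboring pairs. Thus (3) holds with $\Phi=\sigma/(4e\,m^{3/2}K\Gamma^2)$.

Also $\min\pi\ge|X|^{-1}(6mK)^{-\kappa}$, so $\log(1/\min\pi)$ is polynomial. After $\Gamma^4\,\mathrm{poly}(N,1/\gamma)$ moves from any starting point, the chain is therefore at a good point with probability at least $1/(4\Gamma)$. Among $\lceil8\Gamma\rceil$ independent runs, one ends at a good point with probability at least $1-e^{-2}>3/4$.

The overall success probability exceeds $1/2$. Since $\Gamma=O(e^{48\epsilon m/\gamma})$, the number of steps is as claimed. For the last assertion, take $\gamma=1/10$ and $m=\min\{J,\lceil(\log T)/\epsilon\rceil\}$. The ratio is then at least $m/(4e^2J)\ge m/(30J)$. ∎

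## 5 Extending the Gap to Explicit Clusters

Theorem 1 hides a set behind feasibility tests. In this section, algorithms receive a full description of the cluster, of size polynomial in $J$. Time is measured in bit operations, and $\epsilon$ is a rational number computable in time polynomial in $J$. Both families below are defined by a promise, and algorithms need only work on clusters that satisfy it.

### 5.1 Worst-case hardness near the threshold

The next theorem shows that the exponent in Remark 2 cannot be improved for explicit servers.

**Theorem 3.** *For every $\eta\in(0,1)$ there are a constant $\eta'>0$ and a family of explicitly described monotone single servers such that:*

*(a) Feasibility is decidable in time $\mathrm{poly}(J)$.*

*(b) Algorithm 1 is a $(1-J^{-1+\eta},\mathrm{poly}(J))$-scheduler.*

*(c) No randomized polynomial-time Knapsack algorithm has ratio $J^{-\eta'}$, unless $\mathrm{NP}=\mathrm{RP}$.*

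*Proof.* Valiant and Vazirani [21] proved that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm distinguishes uniquely satisfiable formulas from unsatisfiable ones. Take a formula with $n\ge2$ variables and at most one satisfying assignment. We encode that assignment as the set $S$ in (1), using a Parvaresh–Vardy code [15, 16].

Let $d=\lceil3/\eta\rceil$. Let $c$ be the least power of two that is at least $n$, $4d^2$ and the length of the formula. Set
$$q=c^{2d},\qquad J=q^d,\qquad b=q/c^2,\qquad h=dbn,\qquad \delta=q^2/J.$$
Then $b^d=J/q$ and $h\le dq/c$. Also $\epsilon=4\delta\le\min\{1/2,J^{-1+\eta}\}$.

Identify the types with $\mathbb F_q^d$. Choose an irreducible polynomial $F\in\mathbb F_q[Y]$ of degree $n$, which takes randomized polynomial time. Regard an assignment as a polynomial $u$ of degree below $n$ with coefficients in $\{0,1\}$. Put $u_i=u^{b^i}\bmod F$ and
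$$S_u=\{(y,u_0(y),\dots,u_{d-2}(y)):y\in\mathbb F_q\}.$$
The server is $\mathcal K_{S,h}$, where $S=S_u$ if $u$ satisfies the formula, and $S=\emptyset$ if the formula is unsatisfiable. Its description consists of the formula and $F$.

*(a)* A vector $k$ with $\|k\|_1\le M$ is always feasible, so suppose $\|k\|_1>M$. Let $U$ index its $b^d-1$ largest coordinates. Every other coordinate is at most $\|k\|_1/b^d$, so
$$\sum_{j\in S\setminus U}k_j\le q\|k\|_1/b^d=\delta\|k\|_1.$$
If $|U\cap S|\le h$, this sum bounds $\|k\|_1-\phi(k)$ from above. By Lemma 1(iii), $k$ can thus be feasible only if $S=S_u$ and $|U\cap S_u|>h$.

We list all such $u$ by the method of [15, 16]. Linear algebra gives a nonzero polynomial $P(Y,Z_0,\dots,Z_{d-2})$, of degree below $b$ in each variable, that vanishes on $U$. Divide it by the highest possible power of $F(Y)$. It still vanishes on $U$, because $F$ has no root in $\mathbb F_q$.

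The polynomial $P(Y,u_0(Y),\dots,u_{d-2}(Y))$ has degree below $h$. If $|U\cap S_u|>h$, it is therefore zero. In that case $u$ is a root of
$$P^*(Z)=P(Y,Z,Z^b,\dots,Z^{b^{d-2}})$$
over the field $\mathbb F_q[Y]/(F)$. The polynomial $P^*$ is nonzero, because $F$ does not divide $P$ and distinct monomials in the $Z_i$ give distinct powers of $Z$. Its roots can be found in deterministic polynomial time, since the characteristic is two [22].

We accept $k$ exactly when some root $u$ is a satisfying assignment and $k\in\mathcal K_{S_u,h}$.

*(b)* By (a), the covering routine of Section 4.1 runs in polynomial time. Apply Proposition 1.

*(c)* Let $w=\mathbf 1$. For an unsatisfiable formula, the maximum weight is $M$. For a satisfiable one, Lemma 1(ii) gives weight at least $3cM/(4d)$. Take $\eta'=1/(4d^2)$, so that $J^{-\eta'}=c^{-1/2}$. An algorithm with this ratio finds weight at least $3\sqrt c\,M/(4d)>M$, and so distinguishes the two cases. ∎

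### 5.2 Additive resources

The servers (1) are not defined by additive resource constraints. We now give an example in which a configuration is feasible exactly when its summed requirements are within the server's capacities.

Draw a graph $G$ on $J$ vertices with independent edges of probability $1/2$. Then turn a uniformly random set $S$ of $s=\lceil J^{1/2-\eta}\rceil$ vertices into a clique. The *planted clique hypothesis* (see [17, 18] for the problem) states that, for fixed $\eta\in(0,1/2)$, no randomized polynomial-time algorithm finds a clique of size $s$ with probability at least $1/3$ for all large $J$.

**Theorem 4.** *Fix $\eta\in(0,1/4)$ and let $J^{-1/4+\eta}\le\epsilon\le1/2$. For large $J$, there is a family of clusters with two kinds of servers, at most $J^2$ additive resources and requirements in $\{0,1\}$, such that:*

*(a) Algorithm 1 is a $(1-\epsilon,\mathrm{poly}(J))$-scheduler.*

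*(b) Under the planted clique hypothesis, no randomized polynomial-time Knapsack algorithm has ratio $C\epsilon^{-2}J^{-1/2+\eta}\log J$, where $C$ is an absolute constant.*

Part (a) is unconditional, and the workload may depend arbitrarily on the graph.

*The cluster.* The types are the vertices of $G$. There is one resource used by all jobs, one for each type, and one for each non-adjacent pair of types. A job needs one unit of each resource associated with it.

One *large* server has capacity $J$ for the common resource and capacity 1 for all others. Its configurations are the cliques of $G$. There are also
$$L_0=\lceil2000\,\delta^{-2}\ln J\rceil=o(s)$$
*small* servers with all capacities equal to 1. Each holds one job of any type.

Call a set $U$ of types *revealing* if
$$|U\cap S|\ge\tfrac\delta2\,\big(L_0+|U\setminus S|\big).$$

**Lemma 3.** *There is a polynomial-time decoder, which maps $(G,U)$ to a list of vertex sets, such that the following hold with probability $1-o(1)$ over $G$.*

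*(i) Every clique has at most $\delta L_0$ vertices outside $S$.*

*(ii) For every revealing $U$, the list contains $S$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 4.* The family consists of the clusters whose graph has a clique $S$ of size $s$ satisfying (i) and (ii).

*(a)* Given $x$, run the decoder on each of the at most $J$ nonempty level sets $U_\theta=\{j:x_j\ge\theta\}$. Among the listed sets and the empty set, look for a clique $Z$ with
$$\|(x-\mathbf 1_Z)^+\|_1\le L_0.\tag{6}$$
If there is none, return the empty schedule. Otherwise assign $Z$ to the large server, and let each small server take type $j$ with probability $(x-\mathbf 1_Z)_j^+/L_0$. The mean total is then at least $x$.

We show that such a $Z$ is found whenever $x\in(1-2\delta)\mathcal C$. If $\|x\|_1\le L_0$, the empty set works, so suppose $\|x\|_1>L_0$.

The vector $x$ is a convex combination of cliques plus a nonnegative vector of sum at most $(1-2\delta)L_0$. By (i),
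$$\|(x-\mathbf 1_S)^+\|_1\le(1-\delta)L_0.$$
So $S$ satisfies (6). Moreover, $\sum_{j\in S}\min\{x_j,1\}>\delta L_0$ and $\sum_{j\notin S}x_j\le L_0$. It follows that
$$\int_0^1\Big[\,|U_\theta\cap S|-\tfrac\delta2\big(L_0+|U_\theta\setminus S|\big)\Big]\,d\theta>0.$$
Some level set is therefore revealing, and $S$ is listed by (ii). We have a covering routine, and Proposition 1 applies.

*(b)* Let $w=\mathbf 1$, so that the maximum weight is at least $s$. An algorithm with ratio
$$2L_0/s=O(\epsilon^{-2}J^{-1/2+\eta}\log J)$$
finds a schedule with at least $2L_0$ jobs. The large server then holds a clique $U$ with $|U|\ge L_0$. By (i), $U$ is revealing, so the decoder lists $S$. This finds a clique of size $s$ with probability at least $1/2-o(1)$, contrary to the hypothesis. ∎

## 6 Conclusions

The approximability of Knapsack limits efficient VM scheduling only weakly. For monotone configurations accessed through feasibility tests, throughput $1-\epsilon$ forces a Knapsack ratio of order $\min\{1,\log T/(\epsilon J)\}$ within a sufficiently large budget of $T$ steps, and in general no more.

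The comparison is with the guarantee of [1]; we do not prove that its algorithm is unstable on our examples. Unlike that algorithm, Algorithm 1 uses a common clock, and its queue bound is a polynomial of high degree. For additive resources our gap is conditional, and we do not know whether it is tight. The exact tradeoff in that case, and a separation from a worst-case assumption, remain open.

## A Proofs

### A.1 Proof of Proposition 1

Give each server $K$ slots, each with an independent Poisson clock of rate one. A job leaves at the next ring of its slot's clock. In each frame, a fixed rule labels slots with types according to the chosen schedule.

Number the frames from 0. Let $\Delta_i$ be the time from the start of frame $i$ until all $LK$ clocks have rung, capped at $H$. Then $\mathbb E\Delta_i\le LK$. For $i\ge1$, all servers are active during the part of the frame after $\Delta_i$.

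Fix a type $j$. Let $A_i$ count its arrivals in frame $i$. Let $D_i$ count the rings, in that frame and after $\Delta_i$, of the slots labeled $j$. Each such ring removes a job from queue $j$ unless that queue is empty. With $W_i=(Q_j(iH)-D_i)^+$, we get
$$Q_j((i+1)H)\le W_i+A_i,\qquad W_{i+1}\le(W_i+A_i-D_{i+1})^+,\qquad W_0=0.$$

The increment $X_i=A_i-D_{i+1}$ depends only on the arrivals in frame $i$, the clocks in frame $i+1$, and the random draws of one call to the routine. The increments are therefore independent and identically distributed.

Let $\rho\in(1-4\delta)\mathcal C$, so that $\|\rho\|_1\le K$. By Chebyshev's inequality, with probability at least $1-K/(H\xi^2)$ the input $x$ of the routine satisfies
$$\rho+2\xi\mathbf 1\le x\le\rho+4\xi\mathbf 1.$$
On this event $g(x)\le1-4\delta+4\xi J=1-2\delta$, so the routine covers $x$. The schedule is independent of the clocks of the frame in which it is used. Hence
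$$\frac{\mathbb E D_{i+1}}H\ge(\rho_j+2\xi)\Big(1-\frac K{H\xi^2}\Big)\Big(1-\frac{LK}H\Big)\ge\rho_j+\xi,$$
where we used $\rho_j+2\xi\le2K$ and the choice of $H$.

Thus $\mathbb EX_i\le-\xi H$. Both $A_i$ and $D_{i+1}$ are stochastically dominated by a Poisson variable of mean $KH$, so $\mathbb EX_i^2\le4K^2H^2$.

Kingman's bound [23] states that the recursion $W\mapsto(W+X_i)^+$, started at zero with i.i.d. increments of negative mean, has mean at most $\mathrm{Var}(X_i)/(2|\mathbb EX_i|)$ at every step. So $\mathbb EW_i\le2K^2H/\xi$.

During frame $i+1$ we have $Q_j(t)\le W_i+A_i+A_{i+1}$, and during frame 0 we have $Q_j(t)\le A_0$. Summing over the types,
$$\sup_t\mathbb E\|Q(t)\|_1\le4JK^2H/\xi.$$
The algorithm calls the routine once per frame and does polynomial work per arrival or departure. It is therefore efficient. ∎

### A.2 Proof of Lemma 3

Condition on $S$. Let $n_0=\lceil3\log J\rceil\le\delta L_0$. The expected number of cliques of size $n_0$ outside $S$ is at most $J^{n_0}2^{-n_0(n_0-1)/2}=o(1)$. This gives (i).

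By Hoeffding's inequality, the following also holds except with probability at most $Je^{-s/18}$:

(A) Every vertex outside $S$ has at most $2s/3$ neighbors in $S$.

Let $\chi_{uv}$ be $1$ for an edge, $-1$ for a non-edge, and $0$ for $u=v$. Obtain $\chi'$ from $\chi$ by setting the entries in $S\times S$ to zero. Apart from symmetry, the nonzero entries of $\chi'$ are independent uniform signs. We claim that, with probability $1-o(1)$:

(B) For every revealing $U$, with $a=|U\cap S|$, fewer than $L_0$ vertices $v$ satisfy $\big|\sum_{u\in U}\chi'_{uv}\big|\ge a/3$.

If (B) fails for $U$, there are a set $V$ of size $L_0$ and signs $\omega_v$ such that
$$\sum_{v\in V}\sum_{u\in U}\omega_v\chi'_{uv}\ge L_0a/3.$$
Each independent sign occurs at most twice in this sum, so the squared coefficients add up to at most $2L_0|U|$. For fixed $U,V,\omega$, Hoeffding's inequality bounds the probability by $\exp(-L_0a^2/(36|U|))$.

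A revealing set has $a\ge\delta L_0/2$ and $|U|\le3a/\delta$. Consequently
$$\frac{L_0a^2}{36|U|}\ge\delta^2L_0\max\Big\{\frac{L_0}{216},\frac{|U|}{324}\Big\}\ge3\,(|U|+L_0)\ln J.$$
There are at most $J^{2(i+L_0)}$ choices of $(U,V,\omega)$ with $|U|=i$. So (B) fails with probability at most $\sum_{i\ge1}J^{-(i+L_0)}=o(1)$.

The decoder tries every $a\in\{1,\dots,J\}$. For each, it forms
$$S'=\Big\{v:\sum_{u\in U}\chi_{uv}\ge a/2\Big\},$$
and lists the set of vertices with at least $3s/4$ neighbors in $S'$.

Suppose that $U$ is revealing and $a=|U\cap S|$, so that $a\ge6$. Consider a vertex $v$ that is not one of the exceptions in (B). If $v\notin S$, its sum is below $a/3$. If $v\in S$, its sum exceeds $a-1-a/3\ge a/2$. Hence $S'$ differs from $S$ in fewer than $L_0$ vertices.

Every vertex of $S$ then has at least $s-L_0-1$ neighbors in $S'$. By (A), every other vertex has at most $2s/3+L_0$. Since $L_0=o(s)$, the listed set equals $S$ for large $J$. ∎
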